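\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}

\title{\bf Minimax Rates for Fair Sufficient Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair sufficient representation learning (FSRL) seeks a summary of the predictors that is informative about a response and uninformative about a sensitive attribute. Its objective combines two distance covariances with a Gaussian regularization of weight $\lambda$. Zhou, Ip and Huang (2025) bounded the excess risk by $n^{-\beta/(2\beta+p)}$ when the optimal representation is a $\beta$-H\"older function of $p$ predictors. In this paper, we show that a multiscale ReLU network trained on the same objective always has a polynomially faster rate, with no additional assumption on the distribution. We also prove lower bounds that match it in three regimes. For $\beta>p/2$ the minimax rate is $n^{-1/2}$. For $\beta<p/2$ it is $n^{-2\beta/(2\beta+p)}$ once $\lambda$ exceeds an explicit threshold, although no Bernstein condition is imposed. For small $\lambda$ and a scalar representation, it changes to $n^{-4\beta/(2\beta+3p)}$. None of these three rates contains a logarithmic factor.
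\end{abstract}

\noindent{\it Keywords: Deep neural networks, distance covariance, fairness, minimax rate, phase transition, representation learning.}

\section{Introduction}

Predictions can inherit the biases of the data on which they are trained. One remedy is to replace the predictors by a representation that says little about a protected attribute, since every rule built on that representation then shares this property (Zemel et al., 2013; Madras et al., 2018). The representation must also remain useful for prediction. It is therefore natural to ask how many observations are needed to approach the best compromise between the two goals.

Usefulness is often formalized through sufficient dimension reduction (Li, 1991). Huang et al.\ (2024) learned nonlinear sufficient representations by maximizing distance covariance over neural networks under a Gaussian regularization, and proved consistency. Chen et al.\ (2024) used a generalized martingale difference divergence, which is quadratic in the representation, and obtained slow and fast rates. For a criterion of that kind, Ge et al.\ (2026) reach $n^{-2\beta/(2\beta+p)}$ up to logarithms under Bernstein and stationarity conditions. Here $n$ is the sample size, $p$ the number of predictors and $\beta$ the smoothness of the target. These fast rates do not cover distance covariance, which is not differentiable in the representation.

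Zhou et al.\ (2025) introduced FSRL, which adds a distance covariance penalty for fairness and uses energy distance for the regularization. Their main result (their Theorem 2) bounds the excess risk by $n^{-\beta/(2\beta+p)}$. Shi et al.\ (2025) obtain the same exponent for the encoder of a related method. To our knowledge, neither a faster rate nor a lower bound is known for the FSRL objective.

In this paper, we improve the exponent for all values of the parameters and determine the minimax rate in three regimes. We keep the objective and change the network to a sum of subnetworks with growing sizes and shrinking outputs. Chaining then gives the exponent $\min\{1/2,\beta/p\}$, which is classical for H\"older balls (Birg\'e and Massart, 1993). The main step is to go beyond this exponent. We show that optimality of the target alone turns a uniform approximation error $h$ into an excess risk of order $h^2$ when $\lambda$ is large. For scalar representations, it gives $h^{4/3}$ for every $\lambda$. The first bound is related to the use of stationarity in Ge et al.\ (2026), and the resulting gain resembles the gap between risk and regret in Rakhlin et al.\ (2017). For the lower bounds, we construct distributions whose nonconvex objectives can be minimized globally, and combine them with a hypercube argument in the style of Assouad (1983).

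Section 2 recalls the aim of FSRL. Section 3 gives the objective and our estimator. Section 4 states the upper and lower bounds. Section 5 lists the cases that remain open. All proofs are in the Appendix.

\section{Method}

Let $(X,Y,A)$ consist of a predictor $X\in[0,1]^p$, a response vector $Y$ and a sensitive vector $A$. A representation is a measurable map $R:[0,1]^p\to\mathbb R^d$, where $1\le d\le p$. We write $|\cdot|$ for the Euclidean norm and often abbreviate $R(X)$ to $R$. Primes denote independent copies.

\begin{definition}
A representation $R$ is fair if $R(X)$ is independent of $A$. It is sufficient if $X$ and $Y$ are independent given $R(X)$.
\end{definition}

The two properties conflict when $Y$ and $A$ are dependent. FSRL balances them by rewarding dependence on $Y$ and penalizing dependence on $A$, while keeping the law of $R(X)$ close to that of $\gamma\sim N(0,I_d)$.

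\section{Nonparametric Estimation of Representation}

\subsection{Population objective function}

Distance covariance (Sz\'ekely et al., 2007) and energy distance (Sz\'ekely and Rizzo, 2013) are
\begin{align*}
\V[U,V]&=\E\big[|U-U'|\,\big(|V-V'|-2|V-V''|+\E|V-V'|\big)\big],\\
\D[U,\gamma]&=2\E|U-\gamma|-\E|U-U'|-\E|\gamma-\gamma'|,
\end{align*}
where $\gamma$ is independent of $U$. For $0<\alpha\le1$ and $\lambda\ge0$, the objective of Zhou et al.\ (2025) is
\[
\cL(R)=-\alpha\V[R,Y]+(1-\alpha)\V[R,A]+\lambda\D[R,\gamma].
\]
Their networks have outputs bounded by a constant, which we call $B$. Let $\cR_B$ be the set of all representations with $|R|\le B$. The excess risk is
\[
\cE(R)=\cL(R)-\inf_{\cR_B}\cL .
\]
If $\cL$ has an unconstrained minimizer $R_0$ with $|R_0|\le B$, then $\cE(R)=\cL(R)-\cL(R_0)$, the quantity that they study. We minimize over $\cR_B$, as Shi et al.\ (2025) do, because a bounded unconstrained minimizer need not exist.

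\begin{proposition}\label{prop}
Let $d=1$ and $\lambda>0$. If $X$ has no atoms and $Y,A$ are bounded, then no bounded representation minimizes $\cL$ among all bounded representations.
\end{proposition}

\subsection{Empirical objective function}

Take $n\ge4$ independent observations and independent draws $\gamma_1,\dots,\gamma_n$ from $N(0,I_d)$. We obtain $\cL_n$ by replacing $\V$ and $\D$ with their unbiased $U$-statistics. These average
\[
|U_1-U_2|\big(|V_1-V_2|-2|V_1-V_3|+|V_3-V_4|\big)
\quad\text{and}\quad
2|U_1-\gamma_2|-|U_1-U_2|-|\gamma_1-\gamma_2|
\]
over ordered tuples of distinct indices.

Let $\mathbf N_j$ be the scalar ReLU networks with width $50p+62$ and $2^j$ hidden layers. Put $b_j=C_*4^{-j\beta/p}$, where $\beta$ is the smoothness index of Section 4 and $C_*$ is a large constant. Let $\mathbf F_J$ consist of the maps into $\mathbb R^d$ whose components have the form
\[
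\sum_{j=0}^J\max\{-b_j,\min(\phi_j,b_j)\},\qquad\phi_j\in\mathbf N_j .
\]
Each such map is a ReLU network. Let $\Pi$ be the projection onto the ball of radius $B$, and set
\[
\mathbf R_J=\{\Pi\circ F:F\in\mathbf F_J\}\ \ (d\ge2),\qquad
\mathbf R_J=\{Q\circ\Pi\circ F:F\in\mathbf F_J,\ Q\in\mathbf Q\}\ \ (d=1).
\]
Here $\mathbf Q$ contains the nondecreasing $2$-Lipschitz maps of $[-B,B]$ into itself that are linear on each of $1\vee\lfloor2B/b_J\rfloor$ equal bins. This amounts to one more ReLU layer, and it includes the identity. The estimator $\hat R$ is any measurable choice in $\mathbf R_J$ with $\cL_n(\hat R)\le\inf_{\mathbf R_J}\cL_n+1/n$.

\section{Convergence Analysis}

We first fix the smoothness class and the model.

\begin{definition}
Write $\beta=k+r$ with an integer $k\ge0$ and $0<r\le1$. The class $\mathcal H^\beta(B_0)$ contains the functions on $[0,1]^p$ whose derivatives up to order $k$ are bounded by $B_0$, and whose derivatives of order $k$ are $r$-H\"older with constant $B_0$.
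\end{definition}

\begin{assumption}\label{a1}
Some minimizer $R_0$ of $\cL$ over $\cR_B$ agrees almost surely with a map whose components lie in $\mathcal H^\beta(B_0)$.
\end{assumption}

\begin{assumption}\label{a2}
Almost surely, $|Y|\le B_1$ and $|A|\le B_2$.
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying both assumptions. For $B\ge\sqrt d\,B_0$, it contains every law allowed by Zhou et al.\ (2025). The constants $c,C>0$ below may depend on $p,d,\beta,\alpha,\lambda,B,B_0,B_1,B_2$ and $C_*$, but not on $n$ or on the law. Define
\[
\lambda_0=4\alpha B_1+2(1-\alpha)B_2,\qquad
\kappa=\begin{cases}2,&\lambda\ge\lambda_0,\\ 4/3,&\lambda<\lambda_0,\ d=1,\\ 1,&\lambda<\lambda_0,\ d\ge2.\end{cases}
\]

\begin{theorem}[Non-asymptotic upper bound]\label{upper}
Let $C_*$ be large enough and let $4^J\asymp n^{p/\{p+2(\kappa-1)\beta\}}$. Then
\[
\sup_{\mathcal P}\E\,\cE(\hat R)\le C\begin{cases}
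n^{-\kappa\beta/\{p+2(\kappa-1)\beta\}},&\beta<p/2,\\
n^{-1/2}\log n,&\beta=p/2,\\
n^{-1/2},&\beta>p/2.\end{cases}
\]
\end{theorem}

For $\beta<p/2$, the three values of $\kappa$ give the exponents $2\beta/(2\beta+p)$, $4\beta/(2\beta+3p)$ and $\beta/p$. All exponents in Theorem \ref{upper} exceed $\beta/(2\beta+p)$. For example, when $\beta=2$ and $p=10$, the earlier exponent $1/7$ becomes $2/7$, $4/17$ or $1/5$.

Let $\mathfrak M_n=\inf_{\tilde R}\sup_{\mathcal P}\E\,\cE(\tilde R)$, where the infimum is over all possibly randomized estimators with values in $\cR_B$.

\begin{theorem}[Minimax lower bound]\label{lower}
Let $\lambda,B_1>0$. If $d\ge2$, let $B$ exceed a constant depending only on $d$. Let $B_0$ be a sufficiently large constant. Then, for all large $n$:
\begin{itemize}
\item[(a)] $\mathfrak M_n\ge cn^{-1/2}$;
\item[(b)] $\mathfrak M_n\ge cn^{-2\beta/(2\beta+p)}$ if $\beta<p/2$;
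\item[(c)] $\mathfrak M_n\ge cn^{-4\beta/(2\beta+3p)}$ if $\beta<p/2$, $d=1$ and $\lambda<4\alpha B_1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the conditions of Theorem \ref{lower},
\[
\mathfrak M_n\asymp\begin{cases}
n^{-1/2},&\beta>p/2,\\
n^{-2\beta/(2\beta+p)},&\beta<p/2,\ \lambda\ge\lambda_0,\\
n^{-4\beta/(2\beta+3p)},&\beta<p/2,\ d=1,\ \lambda<4\alpha B_1,
\end{cases}
\]
and $\hat R$ attains these rates.
\end{corollary}

Thus the regularization weight changes the minimax exponent. When $d=1$, $\alpha=1$ and $\beta<p/2$, the rate is determined for every $\lambda>0$, and it jumps exactly at $\lambda=4B_1$. The lower bounds use a constant $A$, so the corollary also shows that the fairness term does not slow the rate in these regimes.

\section{Conclusion}

We have improved the excess risk bound for FSRL for all values of the parameters, and shown that the new bound is optimal in three regimes. Some cases remain open. At $\beta=p/2$, our bounds differ by a factor $\log n$. For $\beta<p/2$, they do not match when $d\ge2$ and $\lambda<\lambda_0$, or when $d=1$ and $4\alpha B_1\le\lambda<\lambda_0$. The lower bounds concern minimizers over $\cR_B$ and are not claimed for the subclass with an unconstrained minimizer. As in the earlier work, we analyze an empirical minimizer and not a training algorithm.

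\appendix
\numberwithin{equation}{section}
\bigskip\noindent{\LARGE\bf Appendix}

\section{Technical Results}

\subsection{Basic identities and proof of Proposition \ref{prop}}

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put $g(u)=\E|u-\gamma|$ and $\sgn u=u/|u|$, with $\sgn0=0$. Define
\[
d_Y(y,y')=|y-y'|-\E|y-Y|-\E|y'-Y|+\E|Y-Y'|,
\]
and define $d_A$ likewise. With $w=-\alpha d_Y(Y,Y')+(1-\alpha)d_A(A,A')-\lambda$, we have
\begin{equation}\label{pair}
\cL(R)=\E\big[w|R-R'|\big]+2\lambda\E g(R)-\lambda\E|\gamma-\gamma'| .
\end{equation}
The weight $w$ is symmetric and bounded, and $\E[w\mid X]=-\lambda$. Since $-d_Y\le4B_1$ and $d_A\le\E|A-A'|\le2B_2$, we also have $w\le\lambda_0-\lambda$.

The function $g$ is convex and $1$-Lipschitz. Its gradient is the convolution of $\sgn$ with the Gaussian density. It is therefore $1$-Lipschitz, because the $L_1$ distance between $N(u,I_d)$ and $N(v,I_d)$ is at most $|u-v|$. Consequently, for bounded maps $R$ and $v$,
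\begin{equation}\label{lip}
|\cL(R+v)-\cL(R)|\le C\,\E|v|.
\end{equation}
When $d=1$, the identity $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$ also gives
\begin{equation}\label{second}
\cL(R+v)+\cL(R-v)-2\cL(R)\le C\,\E\big(|v-v'|-|R-R'|\big)_++2\lambda\E v^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $R$ be bounded, with essential supremum $b$. The function $\psi_x(u)=\E[w|u-R'|\mid X=x]+\lambda g(u)$ is $C$-Lipschitz, and $\psi_x'(u)=-2\lambda\bar\Phi(u)$ for $u>b$. Choose a set $S\subset\{R>b-\epsilon\}$ of small positive probability, and reset $R$ to $b+1$ on $S$. By \eqref{pair}, $\cL$ changes by
\[
2\E\big[1_S\{\psi_X(b+1)-\psi_X(R)\}\big]+O(P(S)^2)\le2P(S)\{C\epsilon-2\lambda\bar\Phi(b+1)\}+O(P(S)^2).
\]
This is negative when $\epsilon$ and $P(S)$ are small.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Put $h=b_J$. Since $0\le\cE\le C$ on $\cR_B$, we may assume that $n$ is large and $h$ is small. The definition of $\hat R$ gives
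\begin{equation}\label{decomp}
\cE(\hat R)\le\inf_{\mathbf R_J}\cE+2\sup_{R\in\mathbf R_J}\big|(\cL_n-\cL)(R)-(\cL_n-\cL)(0)\big|+1/n .
\end{equation}
We bound the first two terms in turn.

\subsubsection{The Approximation Error}

\begin{lemma}[Theorem 1 in Siegel, 2023]\label{siegel}
For $f\in\mathcal H^\beta(B_0)$ and $L\ge1$, there is a ReLU network $\psi$ with width $25p+31$ and $L$ hidden layers such that $\sup_{[0,1]^p}|f-\psi|\le C(\beta,p)B_0L^{-2\beta/p}$.
\end{lemma}

For $f\in\mathcal H^\beta(2B_0)$, let $\psi_j$ be this network with $L=2^j$. Then $\phi_0=\psi_0$ and $\phi_j=\psi_j-\psi_{j-1}$ belong to $\mathbf N_j$, after padding $\psi_{j-1}$ with identity layers. For large $C_*$ they satisfy $|\phi_j|\le b_j$, so the clipping is inactive and the sum telescopes. Hence, for large $C_*$,
\begin{equation}\label{net}
\text{every map with components in }\mathcal H^\beta(2B_0)\text{ is uniformly within }h\text{ of some }F\in\mathbf F_J .
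\end{equation}

\begin{lemma}\label{approx}
Under Assumptions \ref{a1} and \ref{a2}, $\inf_{\mathbf R_J}\cE\le Ch^\kappa$.
\end{lemma}

\begin{proof}
The case $\kappa=1$ follows from \eqref{lip} and \eqref{net}.

\emph{The case $\lambda\ge\lambda_0$.} Here $w\le0$. Apply $|a+b|\ge|a|+b\cdot\sgn a$ in \eqref{pair}. For every $R\in\cR_B$, this gives
\begin{equation}\label{concave}
0\le\cE(R)\le\E[G\cdot(R-R_0)]+\lambda\E|R-R_0|^2,
\end{equation}
where $G=2\E[w\sgn(R_0-R_0')\mid X]+2\lambda\nabla g(R_0)$ is bounded.

Replace $R$ by $R_0+t(R-R_0)$ and let $t\downarrow0$. We get $\E[G\cdot(R-R_0)]\ge0$ for all $R\in\cR_B$. The choice $R=-B\sgn G$ shows that $R_0=-B\sgn G$ almost surely on $\{G\ne0\}$.

Now take $F$ within $h$ of $(1+h/B)R_0$ and put $R=\Pi\circ F$, so that $|R-R_0|\le2h$. On $\{G\ne0\}$ we have $|F|\ge B$, and hence $|R|=|R_0|=B$. There,
\[
G\cdot(R-R_0)=|G|\,(B^2-R_0\cdot R)/B=|G|\,|R-R_0|^2/(2B).
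\]
So \eqref{concave} gives $\cE(R)\le Ch^2$.

\emph{The case $d=1$ with arbitrary $\lambda$.} The bins $I_k$ in the definition of $\mathbf Q$ have a common length in $[h,2h]$. Let $I_k^+$ be the union of $I_k$ and its neighbors. Call $I_k$ heavy if $P(R_0\in I_k^+)>h^{1/3}$, and light otherwise. Each point lies in at most four of the sets $I_k^+$, so the heavy bins have total length $s\le8h^{2/3}$.

Let $Q(-B)=-B$. Give $Q$ slope $0$ on heavy bins and slope $2B/(2B-s)\in[1,2]$ on light bins. Then $Q\in\mathbf Q$, $Q(B)=B$ and $|Q(u)-u|\le s$.

First let $R_1=Q(R_0)$ and $v=R_1-R_0$. The map $u\mapsto Q(u)-u$ is $1$-Lipschitz, so $|v-v'|\le|R_0-R_0'|$. The map $u\mapsto2u-Q(u)$ is nondecreasing and fixes $\pm B$, so $R_0-v\in\cR_B$. Therefore \eqref{second} yields
\[
\cE(R_1)\le\cE(R_0+v)+\cE(R_0-v)\le2\lambda s^2\le Ch^{4/3}.
\]

Next take $F$ within $h$ of $R_0$, let $R_2=Q(\Pi F)\in\mathbf R_J$, and redefine $v=R_2-R_1$. Then $|v|\le2h$. If $v\ne0$, the segment from $R_0$ to $\Pi F$ meets a light bin $I_k$. In that case $R_0\in I_k^+$, and $R_1$ is within $2h$ of $Q(I_k)$. The images of the light bins have disjoint interiors and length at least $h$. So only boundedly many of them come within $6h$ of a given point, and
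\begin{equation}\label{active}
\sup_{y}P\big(v\ne0,\ |R_1-y|\le4h\big)\le Ch^{1/3}.
\end{equation}
It follows that
\[
\E\big(|v-v'|-|R_1-R_1'|\big)_+\le2\E\big[|v|\,1\{|R_1-R_1'|\le4h\}\big]\le Ch^{4/3}.
\]
The map $R_1-v$ leaves $[-B,B]$ by at most $2h$. It does so only when $v\ne0$ and $R_1$ is within $2h$ of $\pm B$. Comparing it with $\Pi(R_1-v)$ through \eqref{lip} and \eqref{active}, we get $\cE(R_1-v)\ge-Ch^{4/3}$. Finally, \eqref{second} gives $\cE(R_2)\le2\cE(R_1)+Ch^{4/3}\le Ch^{4/3}$.
\end{proof}

\subsubsection{The Statistical Error}

We use two published bounds. ReLU networks with $W$ weights and $U$ units have pseudodimension $O(WU)$ (Bartlett et al., 2019). A class bounded by $b$ with pseudodimension $V$ has $L_2(\nu)$ entropy at most $CV\log(e/z)$ at radius $zb$, for $0<z\le1$ and every probability measure $\nu$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

\begin{lemma}\label{stat}
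The supremum in \eqref{decomp} has expectation at most
\[
Cn^{-1/2}\Big(1+\int_h^1\epsilon^{-p/(2\beta)}\,d\epsilon+h^{1-p/(2\beta)}\Big).
\]
\end{lemma}

\begin{proof}
The $j$th clipped subnetwork ranges over a class bounded by $b_j$ with pseudodimension at most $C4^j$. Fix $m\le J$ and $z\in(0,1]$, and cover each level $j\le m$ at radius $zb_m2^{j-m}$. These radii sum to at most $2zb_m$. The total entropy is at most
\[
C\sum_{j\le m}4^j\{m-j+\log(e/z)\}\le C4^m\log(e/z).
\]
The levels above $m$ have total size at most $Cb_m$, and there are none if $m=J$. The class $\mathbf Q$ has uniform entropy at most $C/\epsilon$ at radius $\epsilon$, and the output layers are $2$-Lipschitz. Use $z=1$ with $b_m\asymp\epsilon$ for large radii, and $m=J$ for small radii. We obtain
\[
\log N(\epsilon,\mathbf R_J,L_2(\nu))\le\frac C\epsilon+C(\epsilon\vee h)^{-p/\beta}\log\frac{e(\epsilon\vee h)}{\epsilon},\qquad0<\epsilon\le2B .
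\]

The statistic $\cL_n(R)-\cL_n(0)$ is a $U$-statistic of order four. Its kernel $f_R$ satisfies $f_0=0$ and
\[
|f_R-f_{\tilde R}|\le C\big\{|R-\tilde R|(X_1)+|R-\tilde R|(X_2)\big\}.
\]
A $U$-statistic is the average, over permutations of the sample, of a mean of $\lfloor n/4\rfloor$ independent blocks (Hoeffding, 1963). By Jensen's inequality, it suffices to bound the expected supremum for one such mean. Symmetrization and Dudley's entropy integral now give the claim.
\end{proof}

Our choice of $J$ gives $h\asymp n^{-\beta/\{p+2(\kappa-1)\beta\}}$. If $\beta<p/2$, the bounds in Lemmas \ref{approx} and \ref{stat} are both of order $h^\kappa$. If $\beta\ge p/2$, then $h^\kappa\le Cn^{-1/2}$. The bracket in Lemma \ref{stat} is then $O(\log n)$ for $\beta=p/2$, and $O(1)$ for $\beta>p/2$. Substituting in \eqref{decomp} proves Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{lower}}

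\subsubsection{Preliminaries}

Throughout, $A=0$. Let $Y$ take equally spaced values $-B_1=y_0<\dots<y_m=B_1$ along a fixed direction. Write $P(Y\ge y_k\mid X)=p_k+\xi_k(X)$ for $1\le k\le m$, with $\E\xi_k=0$. We have
\[
|y-y'|=\frac{2B_1}m\sum_k\big(1\{y\ge y_k\}-1\{y'\ge y_k\}\big)^2,
\]
and double centering gives $\V[R,Y]=-(4B_1/m)\,\E[\xi\cdot\xi'\,|R-R'|]$. Thus
\begin{equation}\label{feature}
\cL(R)/\lambda=\D[R,\gamma]+\E\big[\zeta\cdot\zeta'\,|R-R'|\big],
\end{equation}
where $\zeta$ is any fixed orthogonal transform of $\{4\alpha B_1/(m\lambda)\}^{1/2}\xi$.

Taking $p_k=1-k/(m+1)$ realizes every centered function $\zeta(X)$ whose supremum norm is a small enough constant. The conditional probabilities of $Y$ are then affine in $\zeta$ and bounded away from zero. So changing $\zeta(x)$ by $z$ changes the conditional law by at most $C|z|^2$ in squared Hellinger distance.

We also use Crofton's formula (see Lyons, 2013),
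\[
|u-u'|=c_d\iint\big|1\{\theta\cdot u>t\}-1\{\theta\cdot u'>t\}\big|\,dt\,d\theta .
\]
Here $d\theta$ is the uniform probability measure on the unit sphere, $c_d\ge1$ and $c_1=1$. For $S=\{\theta\cdot R>t\}$ and centered $\zeta$, it gives
\begin{equation}\label{crofton}
\E|R-R'|=2c_d\iint P(S)P(S^c),\qquad
\E\big[\zeta\cdot\zeta'|R-R'|\big]=-2c_d\iint|\E\zeta1_S|^2 .
\end{equation}
For $d=1$, it also gives $\D[R,\gamma]=2\int\{P(R>t)-\bar\Phi(t)\}^2dt$.

\subsubsection{The parametric lower bound}

Let $X$ be uniform on $d+2$ fixed points $x_i$, and put $u_i=R(x_i)$. Minimizers exist by compactness. They satisfy Assumption \ref{a1} for large $B_0$, by smooth interpolation.

Give $\zeta$ one coordinate $b_{ij}(1\{X=x_i\}-1\{X=x_j\})$ for each pair $i<j$. Under $P_0$, all $b_{ij}$ equal a small constant $b>0$. Under $P_{ij}$, the single value $b_{ij}^2$ is raised by $\epsilon=c_0n^{-1/2}$. By \eqref{feature},
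\[
\cL_{ij}(u)=\cL_0(u)-c'\epsilon|u_i-u_j|,\qquad c'=2\lambda/(d+2)^2,
\]
and $\cL_0$ is invariant under permutations of the $u_i$. Permuting a farthest pair into positions $i,j$ shows that
\[
\cE_{ij}(u)\ge c'\epsilon\,(\diam u-|u_i-u_j|).
\]
No $d+2$ distinct points of $\mathbb R^d$ are equidistant. By scaling and compactness, $\sum_{i<j}\cE_{ij}(u)\ge c\epsilon\diam u$.

The best constant configuration for $\cL_0$ is $u=0$. Moving one of its points by a distance $z$ changes $\cL_0$ by at most $-cz+Cz^2$, so it is not optimal. By \eqref{lip}, configurations whose diameter is below a small constant have $\cE_{ij}\ge c$ for large $n$. Hence $\sum_{i<j}\cE_{ij}(u)\ge c\epsilon$ for every $u$.

The total variation distance between $P_{ij}^n$ and $P_0^n$ is at most $Cc_0$. For small $c_0$ we therefore have $\int\min_{i<j}dP_{ij}^n\ge1/2$. The risks of any estimator under the laws $P_{ij}$ then sum to at least $c\epsilon/2$. This proves (a).

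\subsubsection{A family with hidden signs}

From now on $\beta<p/2$. Let $1/\ell$ be a large integer and let $\ell^\beta\le\delta\le\ell^{\beta/3}$. Split $[0,1]^p$ into cubic cells $C_j$ of side $\ell$, and attach a sign $\sigma_j$ to each cell.

We describe a subpopulation $W$ through a point $Z\in[0,1]^p$ with bounded density, an index $k$, and a fair sign $\iota$ independent of $(Z,k)$. When $Z\in C_j$, set $T=T^{\iota\sigma_j}$, where $T^+$ and $T^-$ are the following functions of $(Z,k)$.
\begin{itemize}
\item If $d\ge2$, let $\omega(Z)$ be given by spherical coordinates in $Z_1,\dots,Z_{d-1}$, with $Z$ distributed so that $\omega(Z)$ is uniform on the sphere. Let $k$ be independent of $Z$ and uniform on $\{1,\dots,d-1\}$. Obtain $T^\pm$ by rotating $\omega(Z)$ through the angle $\pm\delta$ in the coordinates $k,k+1$.
\item If $d=1$, let $k$ be uniform on $\{0,1\}$. Given $k=1$, let $Z$ be uniform and $T^\pm=\frac32(Z_1-\frac12)\pm\delta$. Then $T$ has conditional density at most $2/3$ on $[-1,1]$. Given $k=0$, let $T^\pm=2Z_1-1$, with the density of $Z_1$ chosen to make $T$ uniform on $[-1,1]$ overall.
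\end{itemize}
Since $\iota\sigma_j$ is a fair sign independent of $(Z,k)$, the variable $T$ is uniform for every $\sigma$.

Reserve a fixed family of disjoint closed subcubes of $[0,1]^p$. Use one for each combination of $\iota$, $k$ and the parity vector in $\{0,1\}^p$ of the cell containing $Z$, and keep two more for later use. On $W$, let $X$ be the affine image of $Z$ in the corresponding subcube. The law of $X$ does not depend on $\sigma$, and $T=T_\sigma(X)$.

Cells with the same parity vector are $\ell$-separated. A sum of rescaled smooth bumps therefore equals $\iota\sigma_j$ on each of them and has H\"older norm $O(\ell^{-\beta})$. Using fixed cutoffs around the subcubes, we obtain the following property.
\begin{quote}
(H) If $d\ge2$ and $\delta=\ell^\beta$, then $T_\sigma$ extends to $[0,1]^p$ with bounded $\beta$-H\"older norm. If $d=1$, $0<\eta\le2$ and $\eta\delta\le2\ell^\beta$, the same holds for $\eta T_\sigma$.
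\end{quote}

Write $\E_W$ and $P_W$ for conditioning on $W$. For a set $S$, a unit vector $e$ and a real $u$, define
\[
\Lambda_\sigma(S,e,u)=\E_W\big[(e\cdot T-u)_+1_{S^c}+(u-e\cdot T)_+1_S\big],\qquad
\Lambda_\sigma(S)=\inf_{|e|=1,\,|u|\le1/2}\Lambda_\sigma(S,e,u).
\]

\begin{lemma}\label{hidden}
Let the laws $P_\sigma$ have a common marginal for $X$, containing $W$ as above. Suppose that the law of $Y$ given $X$ depends on $\sigma$ only through $T_\sigma(X)$ on $W$. Suppose also that changing $T$ by $z$ changes this law by at most $C|z|^2$ in squared Hellinger distance. Let $\sigma$ be uniformly distributed. If $n$ and $1/\ell$ are large and $n\ell^p\delta^2$ is below a small constant, then every set $\hat S$ computed from the data satisfies
\[
P\{\Lambda_\sigma(\hat S)\ge c\delta^2\}\ge1/2 .
\]
\end{lemma}

\begin{proof}
Fix $e$ and $|u|\le1/2$. If $u$ lies between $e\cdot T^+$ and $e\cdot T^-$, let $\Gamma$ be its distance to the nearer of the two. Otherwise let $\Gamma=0$. Put $\Gamma_j=\E_W[\Gamma1\{Z\in C_j\}]$. We claim that
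\begin{equation}\label{gamma}
\max_j\Gamma_j\le C\delta\ell^p,\qquad\sum_j\Gamma_j\ge c\delta^2 .
\end{equation}
The first bound holds because $\Gamma\le C\delta$. For $d=1$, direct integration gives $\E_W\Gamma=\delta^2/3$.

For $d\ge2$, condition on a value of $k$ with $e_k^2+e_{k+1}^2\ge1/d$. Then
\[
e\cdot T^\pm=\cos\varphi\,(f_1\cdot\omega)\pm\sin\varphi\,(f_2\cdot\omega)
\]
for orthonormal $f_1,f_2$ and an angle $\varphi\asymp\delta$. Hence $\Gamma=\big(\sin\varphi\,|f_2\cdot\omega|-|\cos\varphi\,(f_1\cdot\omega)-u|\big)_+$. The density of $f_1\cdot\omega$ is bounded below on $[-3/4,3/4]$. Given any value in this interval, $|f_2\cdot\omega|\ge c$ with probability at least $c$. So $\Gamma\ge c\delta$ with probability at least $c\delta$, which proves \eqref{gamma}.

Let $\Lambda_j(S,\sigma_j)$ be the contribution of $\{Z\in C_j\}$ to $\Lambda_\sigma(S,e,u)$. Whether or not a point belongs to $S$, one of the two signs charges it at least $\Gamma$. Therefore
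\begin{equation}\label{two}
\Lambda_j(S,+)+\Lambda_j(S,-)\ge\Gamma_j .
\end{equation}

Replace the sample size by a Poisson variable with mean $2n$. It is at least $n$ with probability tending to one, and in that case we compute $\hat S$ from $n$ of the observations. Given $\sigma$, the data from different cells are now independent. The two possible laws $Q_{j,\pm}$ of the data from cell $j$ have Hellinger affinity at least $\exp(-Cn\ell^p\delta^2)$. Their total variation distance is thus at most $1/2$, and we can write $Q_{j,\pm}=\frac12Q_j+\frac12Q'_{j,\pm}$.

Let $I$ be the set of cells whose data are drawn from the common component $Q_j$. Each cell belongs to $I$ independently with probability $1/2$. Given $I$ and the data, the signs in $I$ are independent and fair, while $\hat S$ is fixed. By \eqref{two}, each $j\in I$ then has $\Lambda_j(\hat S,\sigma_j)\ge\Gamma_j/2$ with probability at least $1/2$, independently over $j$.

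Apply Hoeffding's inequality first to $\sum_{j\in I}\Gamma_j$ and then to the signs. With \eqref{gamma}, this gives
\[
P\Big\{\Lambda_\sigma(\hat S,e,u)<\tfrac1{32}\sum_j\Gamma_j\Big\}\le2\exp(-c\delta\ell^{-p})\le2\exp(-c\ell^{-p/2}).
\]
The function $\Lambda_\sigma(S,e,u)$ is $1$-Lipschitz in $e$ and in $u$. A union bound over a $\delta^3$-net, whose size is polynomial in $1/\ell$, completes the proof.
\end{proof}

\subsubsection{Scalar representations}

We now prove (b) for $d=1$, and (c).

\emph{Construction.} Put $s_0=\bar\Phi(B)/2$. Choose a small constant $v\le1/2$, and then a sufficiently small constant $\mu>0$. Let $\eta\in(0,1+\mu]$; no constant below depends on $\eta$. Give $W$ mass $\mu$, and give two further groups $G_+$ and $G_-$ mass $(1-\mu)/2$ each. Define
\[
\rho^2=\frac{1+\mu-\eta}{(1-\mu)^2},\qquad
M(u)=\tfrac12\{v^2(1-\mu)^2+\mu^3(1-u^2)\}^{1/2},\qquad f(u)=-\frac{2M'(u)}\mu ,
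\]
with $\rho\ge0$. Then $\rho^2\le2$. On $[-1,1]$, the function $f$ is odd, $|f|\le v/2$ and $c\le f'\le C$. Set
\[
\zeta_1=\rho(1_W-\mu),\qquad\zeta_2=\pm v\text{ on }G_\pm,\qquad\zeta_2=f(T)\text{ on }W .
\]

For (b) we take $\eta=1+\mu$. Then $\rho=0$, and $\zeta$ is small enough to be realized in \eqref{feature}.

For (c) we have $\chi=\{\lambda/(4\alpha B_1)\}^{1/2}<1$. Choose $b>0$ with $\chi<1-4b$, take $v\le b/4$, and take $\mu$ so small that $\chi\rho\le1-4b$. Let $Y\in\{-B_1,0,B_1\}$ satisfy
\[
P(Y\ge0\mid X)=2b+\chi(\rho1_W+\zeta_2),\qquad P(Y=B_1\mid X)=b+\chi(\rho1_W-\zeta_2).
\]
All three values have conditional probability at least $b/2$, and \eqref{feature} holds with $m=2$.

In both cases, \eqref{crofton} shows that $\cL(R)$ equals a constant plus $2\lambda\int_{-B}^B\mathcal J_t(\{R>t\})\,dt$, where
\[
\mathcal J_t(S)=\{P(S)-\bar\Phi(t)\}^2-m_1(S)^2-m_2(S)^2,\qquad m_i(S)=\E\zeta_i1_S .
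\]

\emph{Ordered sets.} Introduce a rank $U$, uniform on $[0,1]$, such that $U<(1-\mu)/2$ on $G_+$, $U=(1-\mu T)/2$ on $W$, and $U>(1+\mu)/2$ on $G_-$. Let $S_s=\{U<s\}$ and $H_t(s)=\mathcal J_t(S_s)$.

For $s=(1-\mu u)/2$ with $|u|\le1$, we have $m_1=-\rho\mu(1-\mu)u/2$ and $m_2=M(u)$. Hence, up to a term depending only on $t$,
\begin{equation}\label{quad}
H_t(s)=\frac{\mu^2\eta}4(u-u_t)^2,\qquad u_t=\frac{2\Phi(t)-1}{\mu\eta}.
\end{equation}
On the two outer ranges of $s$, we have $m_1^2+m_2^2=(\rho^2\mu^2+v^2)\min(s,1-s)^2$. At both junctions, the derivatives of $m_1^2$ and $m_2^2$ jump downward or not at all. So $H_t$ is strictly convex on $[0,1]$. Its minimizer $s(t)$ is continuous and nonincreasing in $t$, and $\min H_t\le H_t(\bar\Phi(t))\le0$.

Define $R_0=-B+\int_{-B}^B1\{U<s(t)\}\,dt$, so that $\{R_0>t\}=S_{s(t)}$ for $|t|<B$. By \eqref{quad},
\[
R_0=\Phi^{-1}\big((1+\mu\eta T)/2\big)\quad\text{on }W .
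\]
On $G_+$ and $G_-$, let $X$ be an injective affine function of $R_0$ in the two spare subcubes. Then $R_0$ and $\zeta$ are functions of $X$, and the law of $X$ does not depend on $\sigma$. By (H), $R_0$ has a H\"older extension of bounded norm whenever $\eta\delta\le2\ell^\beta$.

\emph{Global optimality.} Let $|t|<B$, let $S$ be any event, and put $s=P(S)$. We always have $|m_1(S)|\le\rho\mu$.

If $s\notin[s_0,1-s_0]$, then $|s-\bar\Phi(t)|\ge s_0$ and $|m_2(S)|\le s_0/2$. Therefore $\mathcal J_t(S)\ge s_0^2/2\ge\min H_t+s_0^2/2$.

Now let $s\in[s_0,1-s_0]$. The reflection $U\mapsto1-U$ preserves $\zeta_1$ and changes the signs of $\zeta_2$ and $T$, so we may assume $m_2(S)\ge0$. For some level $z$, we have $\zeta_2\ge z$ on $S_s$ and $\zeta_2\le z$ off $S_s$. Since $S$ and $S_s$ have equal mass,
\[
\Delta:=m_2(S_s)-m_2(S)=\E\big[|\zeta_2-z|\,1_{S\triangle S_s}\big].
\]
We can take $z\in\{\pm v\}\cup f([-1,1])$, so that $|\zeta_2-z|\ge v/2$ either throughout $W$ or throughout $W^c$. Using the equality of masses again, $|P(S\cap W)-P(S_s\cap W)|\le2\Delta/v$. Thus
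\[
m_1(S)^2-m_1(S_s)^2\le8\mu\Delta/v,\qquad m_2(S_s)^2-m_2(S)^2\ge m_2(S_s)\Delta\ge vs_0\Delta .
\]
For $\mu\le v^2s_0/16$, we conclude that
\begin{equation}\label{gap}
\mathcal J_t(S)\ge H_t(s)+vs_0\Delta/2 .
\end{equation}
So $R_0$ minimizes $\mathcal J_t$ at every level, and Assumption \ref{a1} holds.

\emph{The risk.} Let $|t|\le\mu\eta/4$, so that $|u_t|\le1/4$, and take $s\in[s_0,1-s_0]$. If $s=(1-\mu u)/2$ with $|u|\le1/2$, then $z=f(u)$, and $f'\ge c$ gives $\Delta\ge c\Lambda_\sigma(S)$. For all other $s$, convexity and \eqref{quad} give $H_t(s)-\min H_t\ge\mu^2\eta/64$. Combining these facts with \eqref{gap} and the bound for $s\notin[s_0,1-s_0]$,
\[
\cE(R)\ge c\int_{|t|\le\mu\eta/4}\min\big\{\eta,\ \Lambda_\sigma(\{R>t\})\big\}\,dt .
\]
Apply Lemma \ref{hidden} at each $t$. If $n\ell^p\delta^2$ is a small constant, every estimator has risk at least $c\eta\min(\eta,\delta^2)$ on average over $\sigma$.

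For (b), take $\delta=\ell^\beta$ and $\ell\asymp n^{-1/(2\beta+p)}$. The bound is then $c\ell^{2\beta}\asymp n^{-2\beta/(2\beta+p)}$.

For (c), take $\delta=\ell^{\beta/3}$, $\eta=\delta^2$ and $\ell\asymp n^{-3/(2\beta+3p)}$. Then $\eta\delta=\ell^\beta$, and the bound is $c\ell^{4\beta/3}\asymp n^{-4\beta/(2\beta+3p)}$.

\subsubsection{Vector representations}

It remains to prove (b) for $d\ge2$. Take $\delta=\ell^\beta$. Give $W$ a small constant mass $\mu\le1/2$, and put the remaining mass at a point $x_0$ in a spare subcube. Let $\zeta=\epsilon T1_W$, where $\epsilon$ is a small constant with $\epsilon^2\le1/8$. Our candidate minimizer is $R_0(x_0)=0$ and $R_0=BT$ on $W$. It has bounded H\"older norm by (H).

For $R\in\cR_B$, put $a=R(x_0)$. By \eqref{feature}, $\cL(R)/\lambda$ equals a constant plus $\mathcal G(R)+\mu^2\mathcal K(R)$, where
\begin{align*}
\mathcal G(R)&=2(1-\mu)g(a)+2\mu\E_W\big[g(R)-(1-\mu)|R-a|\big],\\
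\mathcal K(R)&=-\E_W\big[(1-\epsilon^2T\cdot T')|R-R'|\big].
\end{align*}

\emph{The term $\mathcal K$.} For $|t|<B$, let $S=\{\theta\cdot R>t\}$, $s=P_W(S)$ and $m=\E_WT1_S$. By \eqref{crofton},
\[
\mathcal K(R)=-2c_d\iint\{s(1-s)+\epsilon^2|m|^2\}.
\]
Put $\tau=t/B$. For $R_0$, the values of $s$ and $|m|$ are $s_*=P_W(T_1>\tau)$ and $m_*=\E_WT_11\{T_1>\tau\}$. Let $D=s-s_*$, choose a unit vector $e$ with $e\cdot m=|m|$, and write $\Lambda=\Lambda_\sigma(S,e,\tau)$. Then
\[
|m|=\tau s+\E_W(e\cdot T-\tau)_+-\Lambda=y-\Lambda,\qquad y=m_*+\tau D .
\]
In particular $0\le\Lambda\le y$ and $|m|^2\le y^2-y\Lambda$. If $|D|\le m_*/2$, then $y\ge m_*/2$. Otherwise $m_*\Lambda\le m_*y\le6D^2$. In both cases $y\Lambda\ge m_*\Lambda/2-3D^2$, so
\[
|m|^2\le m_*^2+2m_*\tau D+4D^2-m_*\Lambda/2 .
\]
With $l(t)=2s_*-1-2\epsilon^2m_*\tau$, we obtain
\[
\mathcal K(R)-\mathcal K(R_0)\ge c_d\iint\{2l(t)D+D^2+\epsilon^2m_*\Lambda\}.
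\]
The linear term satisfies $\iint lD=\E_W\Psi(|R|)-\Psi(B)$, where $\Psi(r)=\int\!\int_0^{r\theta_1}l(t)\,dt\,d\theta$. Since $t\,l(t)\le0$, the function $\Psi$ is nonincreasing, and this term is nonnegative. Writing $\bar D^2=\iint D^2$, we have
\begin{equation}\label{K}
\mathcal K(R)-\mathcal K(R_0)\ge\bar D^2+\epsilon^2\iint m_*\Lambda .
\end{equation}

\emph{The term $\mathcal G$.} We show that
\begin{equation}\label{G}
\mathcal G(R)-\mathcal G(R_0)\ge-\mu^2\bar D^2 .
\end{equation}
The function $g$ is radial and convex, with positive definite Hessian at $0$. So $g(a)-g(0)\ge c_g\min(|a|^2,1)$, where $c_g>0$ depends only on $d$. We require $B\ge4d/c_g$. The radial derivative of $g$ at radius $B$ equals $1-2\vartheta$ for some $\vartheta>0$, and we take $\mu\le\vartheta$.

If $|a|\ge1$, the left side of \eqref{G} is at least $c_g-4\mu B$, which is nonnegative for small $\mu$.

Let $|a|<1$. On $W$, write $R=(1-r)B\nu$ with $|\nu|=1$ and $r\in[0,1]$. Then
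\[
|R-a|\le(1-r)|B\nu-a|+r|a|\le|R|-\frac{R\cdot a}B+\frac{|a|^2}{2B}+r|a| .
\]
Convexity gives $g(R)\ge g(B\nu)-(1-2\vartheta)Br$. With $\bar r=\E_Wr$, it follows that
\[
\mathcal G(R)-\mathcal G(R_0)\ge c_g|a|^2+2\mu\vartheta B\bar r-\frac{\mu|a|^2}B-2\mu|a|\bar r-\frac{2\mu|a|\,|\E_WR|}B .
\]
For small $\mu$, the first two negative terms satisfy
\[
\frac{\mu|a|^2}B\le\frac{c_g|a|^2}4,\qquad
2\mu|a|\bar r\le\frac{c_g|a|^2}4+\frac{4\mu^2\bar r}{c_g}\le\frac{c_g|a|^2}4+2\mu\vartheta B\bar r .
\]
For the last term, note that $\theta\cdot\E_WR=\int_{-B}^BD\,dt$. The Cauchy--Schwarz inequality gives $|\E_WR|^2\le2dB\bar D^2$, and hence
\[
\frac{2\mu|a|\,|\E_WR|}B\le\mu^2\bar D^2+\frac{2d|a|^2}B\le\mu^2\bar D^2+\frac{c_g|a|^2}2 .
\]
These three bounds prove \eqref{G}.

\emph{The risk.} Combine \eqref{K} and \eqref{G}, and note that $m_*\ge c$ for $|\tau|\le1/2$. We get
\[
\cL(R)-\cL(R_0)\ge c\int\!\int_{|t|\le B/2}\Lambda_\sigma(\{\theta\cdot R>t\})\,dt\,d\theta\ge0 .
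\]
So $R_0$ is a minimizer and Assumption \ref{a1} holds. Choose $\ell\asymp n^{-1/(2\beta+p)}$ with $n\ell^p\delta^2$ a small constant, and apply Lemma \ref{hidden} at each $(\theta,t)$. Every estimator has average risk at least $c\delta^2\asymp n^{-2\beta/(2\beta+p)}$. This completes the proof of Theorem \ref{lower}. \qed

\section*{References}
{\small\parindent0pt\parskip4pt

Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63), 1--17.

Birg\'e, L. and P. Massart (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.

Chen, Y., Y. Jiao, R. Qiu and Z. Yu (2024). Deep nonlinear sufficient dimension reduction. \emph{Ann. Statist.} 52, 1201--1226.

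Ge, Y., S. Wu and J. Huang (2026). Learning deep sufficient representation with privacy guarantee. arXiv:2612.22609.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Huang, J., Y. Jiao, X. Liao, J. Liu and Z. Yu (2024). Deep dimension reduction for supervised representation learning. \emph{IEEE Trans. Inform. Theory}; arXiv:2006.05865.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.

Madras, D., E. Creager, T. Pitassi and R. Zemel (2018). Learning adversarially fair and transferable representations. \emph{ICML}, 3384--3393.

Rakhlin, A., K. Sridharan and A. B. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23, 789--824.

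Shi, E., Y. Xiao, L. Kong and B. Jiang (2025). Deep fair learning: Task-aware fair representations via joint distance-covariance regularization. arXiv:2504.06470.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24; arXiv:2211.14400.

Sz\'ekely, G. J. and M. L. Rizzo (2013). Energy statistics: A class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 1249--1272.

Sz\'ekely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zemel, R., Y. Wu, K. Swersky, T. Pitassi and C. Dwork (2013). Learning fair representations. \emph{ICML}, 325--333.

Zhou, X., C. Y. Ip and J. Huang (2025). Fair sufficient representation learning. arXiv:2504.01030.
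\par}

\end{document}
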